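# Explicit Extragradient Methods for Equilibrium Problems: Nonsummable Step Size Increments and, under Monotonicity, Last-Iterate Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khunpanuk, Pakkaranang, and Panyanak proved weak convergence of an inertial extragradient method without line search for pseudomonotone Lipschitz-type equilibrium problems. Its step size may increase only by summable amounts $p_k$. We remove this restriction, keeping a fixed upper bound on the step size. If the bifunction is monotone up to a factor lying between two positive constants, then $p_k\to0$ suffices, and weak upper semicontinuity is unnecessary. For merely pseudomonotone bifunctions every nonsummable $\{p_k\}$ can cause divergence, but a reset rule that discards no iterate restores convergence for arbitrary increments. Both convergence results use a condition on the inertial step that is automatic for Lipschitz variational inequalities and can always be enforced during the run.

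For summable increments we also prove last-iterate rates. In the first class the rate is polynomial when the inertial displacements are $O(1/k)$. For monotone bifunctions, without inertia and with one more step size test, the regularized gap is $o(1/k)$. With the appropriate notion of convexity, the convergence results hold in Hilbert spaces, Hadamard spaces, and the quadratic Wasserstein space.

## 1. Introduction

Let $\Xi$ be a nonempty closed convex subset of a real Hilbert space $\Pi$ with distance $d$. Two nonlinear settings are added in Section 2. Let $\Gamma:\Pi\times\Pi\to\mathbb R$ satisfy $\Gamma(x,x)=0$ for $x\in\Xi$. The *equilibrium problem* asks for $s\in\Xi$ such that
$$\Gamma(s,y)\ge0,\qquad\forall y\in\Xi. \tag{1}$$
We use the following conditions.

- **(Γ1)** The solution set $\mathrm{sol}(\Gamma,\Xi)$ is nonempty.
- **(Γ2)** $\Gamma$ is pseudomonotone: $\Gamma(x,y)\ge0$ implies $\Gamma(y,x)\le0$ for $x,y\in\Xi$.
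- **(Γ3)** There is $c>0$ such that $\Gamma(x,z)\le\Gamma(x,y)+\Gamma(y,z)+c\,d^2(x,y)+c\,d^2(y,z)$ for all $x,y,z$.
- **(Γ4)** $\Gamma(\cdot,y)$ is weakly sequentially upper semicontinuous on $\Xi$ for each $y\in\Xi$.
- **(Γ5)** $\Gamma(x,\cdot)$ is convex and lower semicontinuous on $\Xi$ for each $x\in\Pi$.
- **(Γ6)** There are $\kappa\ge1$ and $\rho:\Xi\to[1,\kappa]$ such that $\rho(y)\Gamma(x,y)+\rho(x)\Gamma(y,x)\le0$ for $x,y\in\Xi$.

As in the proofs of [1], (Γ3) is also applied at inertial points outside $\Xi$. Condition (Γ6) says that $\Gamma(x,y)/\rho(x)$ is monotone. It implies (Γ2), and for $\kappa=1$ it is ordinary monotonicity. The algorithms do not use $c$, $\rho$, or $\kappa$.

Khunpanuk et al. [1, Theorem 11] proved weak convergence, under (Γ1)–(Γ5), for an inertial self-adaptive form of the extragradient method of Tran et al. [2]. Their step sizes are either nonincreasing or satisfy $\lambda_{k+1}\le\lambda_k+p_k$ with $\sum p_k<\infty$, as in Liu and Yang [3]. Related rules for equilibrium problems appear in [4, 5]. Summability guarantees that only finitely many steps are too long. It also means that a step size reduced at a late stage can hardly recover. For variational inequalities, other iterations allow the step size to recover without backtracking [6, 7], but they use differences of operator values, which a general bifunction does not provide.

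The theorem in [1] gives no rate. Last-iterate rates for the extragradient method are known for monotone variational inequalities, with constant steps [8–10] and with parameter-free steps [11]. On Riemannian manifolds they are known with constants depending on curvature [12]. We know of no such rate for the method of [2] with a general monotone Lipschitz-type bifunction.

This leads to two questions: must the increments be summable, and how good is the last iterate? We answer them as follows, always assuming (Γ1), (Γ3), (Γ5), summable inertial displacements, and a fixed upper bound on the step size.

(i) Under (Γ6), the rule of [1] gives weak convergence whenever $p_k\to0$, and even for sufficiently small constant $p_k$. Condition (Γ4) is not needed. The inertial step must satisfy condition (7), which is automatic if $\Gamma$ is monotone on $\Pi$ or comes from a Lipschitz operator.

(ii) Under (Γ2) and (Γ4), that rule can diverge for every nonsummable $\{p_k\}$. With a reset rule and condition (7), the method converges weakly for arbitrary $\{p_k\}$.

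(iii) Under (Γ6), with summable increments and inertial displacements $O(1/k)$, the squared residual of the last iterate is $o(k^{-\gamma})$ for some $\gamma>0$ independent of the dimension and of $c$.

(iv) For monotone $\Gamma$, with summable increments, no inertia, and one more step size test, the regularized gap of the last iterate is $o(1/k)$. For a constant step at most $1/(4c)$ we give an explicit bound of sharp order.

The main tool is Lemma 7. Under (Γ6), it bounds the last squared residual of a long run of well-chosen steps by a small fraction of the sum over that run, up to inertial errors. The progress made during the run therefore pays for an overly long step that follows. The proof adapts two devices from differential equations: doubling of variables [13] and hole filling [14].

Section 2 fixes the setting, and Section 3 contains the algorithms and their analysis. Section 4 gives applications. Section 5 presents the examples showing which restrictions are needed.

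## 2. Preliminaries

The space $(\Pi,d)$ may be any of the following. In each we specify weak convergence and the curves $(u_t)_{t\in[0,1]}$ from $u_0$ to $u_1$ with a given *base* $o\in\Pi$.

1. A real Hilbert space, with weak convergence and line segments.
2. A Hadamard space, with $\Delta$-convergence and geodesics [15].
3. The Wasserstein space $\mathcal P_2(\mathbb R^n)$, with narrow convergence of $d$-bounded sequences and generalized geodesics [16, Section 9.2]. Here $u_t$ is the law of $(1-t)U_0+tU_1$, where $(O,U_i)$ is an optimal coupling of $o$ and $u_i$ for $i=0,1$.

Each such curve satisfies, for some $r\ge d(u_0,u_1)$,
$$d(u_0,u_t)\le tr,\qquad d^2(o,u_t)\le(1-t)d^2(o,u_0)+t\,d^2(o,u_1)-t(1-t)r^2. \tag{2}$$
One takes $r=d(u_0,u_1)$ in the first two settings and $r^2=\mathbb E|U_0-U_1|^2$ in the third. If $o=u_0$, then (2) gives $d(u_0,u_t)\le t\,d(u_0,u_1)$.

In general, (Γ5) is understood as follows. The set $\Xi$ is weakly sequentially closed, and each $\Gamma(x,\cdot)$ is weakly sequentially lower semicontinuous on it. Moreover, for all $o\in\Pi$ and $u_0,u_1\in\Xi$, at least one curve with base $o$ lies in $\Xi$ and satisfies
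$$\Gamma(x,u_t)\le(1-t)\Gamma(x,u_0)+t\,\Gamma(x,u_1),\qquad\forall x\in\Pi .$$
Below, "curve" always means such a curve. In Hilbert spaces this is the condition stated in Section 1.

**Lemma 1** (cf. [16, Section 4.1]). *Assume (Γ5). Let $h=\Gamma(x,\cdot)$, $v\in\Pi$, and $\lambda>0$. Then $\lambda h+\frac12d^2(v,\cdot)$ has a unique minimizer $y$ on $\Xi$, and for all $u\in\Xi$,*
$$2\lambda\,[h(u)-h(y)]\ge d^2(v,y)+d^2(y,u)-d^2(v,u), \tag{3}$$
$$\lambda\,[h(u)-h(y)]\ge-d(v,y)\,d(y,u), \tag{4}$$
$$\lambda\,[h(u)-h(y)]\ge d(y,u)\,[d(y,u)-d(v,u)]. \tag{5}$$

*Proof.* Fix $u_0\in\Xi$. Lower semicontinuity bounds $h$ from below near $u_0$. Convexity along curves starting and based at $u_0$ then gives $h\ge-C(1+d(u_0,\cdot))$, so the objective is bounded below. By (2) with $o=v$ and $t=1/2$, minimizing sequences are Cauchy. This gives existence and uniqueness.

Comparing $y$ with $u_t$ on a curve from $y$ to $u$ with base $v$, and letting $t\downarrow0$, gives (3). The triangle inequality then gives (4) and (5). □

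In all three settings, a bounded sequence has a weakly convergent subsequence, and it converges weakly if it has only one weak cluster point. Perturbations tending to zero in $d$ preserve weak limits. Finally, Opial's property holds: if $y_k\rightharpoonup y\ne u$, then $\liminf d(y_k,y)<\liminf d(y_k,u)$. See [17], [15, Chapter 3], and [18], respectively.

**Lemma 2** (see [17]). *Let $\{y_k\}$ be bounded, and suppose that $\lim d(y_k,s)$ exists for each of its weak cluster points $s$. Then $\{y_k\}$ converges weakly.*

Indeed, for two distinct cluster points, Opial's property would make each of the two limits smaller than the other.

**Lemma 3** (see [19]). *If nonnegative sequences satisfy $\alpha_{k+1}\le\alpha_k+t_k$ and $\sum t_k<\infty$, then $\{\alpha_k\}$ converges.*

## 3. Main Results

Throughout this section, (Γ3) and (Γ5) are assumed.

> **Algorithm 1.**
>
> **STEP 0.** Choose $x_0\in\Pi$, $\mu\in(0,1)$, $0<\lambda_0\le\bar\lambda<\infty$, and nonnegative sequences $\{p_k\}$, $\{\psi_k\}$ with $\sum\psi_k<\infty$. Perform the following steps for $k=0,1,\dots$
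>
> **STEP 1.** Choose $v_k\in\Pi$ with $d(v_k,x_k)\le\psi_k$, and compute
> $$y_k=\arg\min_{y\in\Xi}\{\lambda_k\Gamma(v_k,y)+\tfrac12d^2(v_k,y)\}.$$
>
> **STEP 2.** Compute
> $$x_{k+1}=\arg\min_{y\in\Xi}\{\lambda_k\Gamma(y_k,y)+\tfrac12d^2(v_k,y)\}.$$
>
> **STEP 3.** Put $a_k=d(v_k,y_k)$, $b_k=d(y_k,x_{k+1})$, $R_k=a_k^2+b_k^2$, and
> $$D_k=\Gamma(v_k,x_{k+1})-\Gamma(v_k,y_k)-\Gamma(y_k,x_{k+1}).$$
> Omitting the last entry when $D_k\le0$, set
> $$\lambda_{k+1}=\min\Big\{\lambda_k+p_k,\ \bar\lambda,\ \frac{\mu R_k}{2D_k}\Big\}. \tag{6}$$

Put $\delta=(1-\mu)/2$. We call $k$ an *overshoot* if $2\lambda_kD_k>(1-\delta)R_k$, and we write $\mathcal O$ for the set of overshoots. The next two algorithms solve no additional proximal subproblem and discard no iterate.

> **Algorithm 2.** Run Algorithm 1 with the following added step.
>
> **STEP 4.** Let $n_k$ be the number of overshoots in $\{0,\dots,k\}$. Let $\sigma_k$ be the sum of $R_j$ over those $j\le k$ for which $\{j,\dots,k\}$ contains no overshoot. If $n_kR_k>\sigma_k$, *reset* $\lambda_{k+1}$ to $\min\{\lambda_0,\dots,\lambda_{k+1}\}$.

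When $x_0\in\Xi$ and $v_k=x_k$ for all $k$, let $z_k$ be the point at $t=1/2$ on a curve from $x_k$ to $y_{k+1}$ with base $x_{k+1}$. Put
$$R_k'=b_k^2+4d^2(x_{k+1},z_k),\qquad D_k'=\Gamma(y_k,z_k)-\Gamma(y_k,x_{k+1})-\Gamma(x_{k+1},z_k).$$

> **Algorithm 3.** Run Algorithm 1 with $x_0\in\Xi$, $v_k=x_k$, and the following added step.
>
> **STEP 4.** If $k\ge1$ and $D_{k-1}'>0$, replace $\lambda_{k+1}$ by $\min\{\lambda_{k+1},\ \mu R_{k-1}'/(4D_{k-1}')\}$.

**Remark 4.** (i) Algorithms 3 and 4 of [1] are special cases of Algorithm 1, apart from their stopping test. There $v_k=x_k+\zeta_k(x_k-x_{k-1})$, $\mu<2-\sqrt2$, and $\sum p_k<\infty$. The bound $\bar\lambda=\lambda_0+\sum p_k$ then has no effect.

(ii) For nonsummable increments we shall require
$$\sum_k\chi_k<\infty,\qquad\chi_k:=\max\{0,\ \Gamma(x_k,v_k)+\Gamma(v_k,x_k)\}. \tag{7}$$
This holds if there is no inertia or if $\Gamma$ is monotone on $\Pi$. It also holds for $\Gamma(x,y)=\langle F(x),y-x\rangle$ with $F$ $L$-Lipschitz, since then $\chi_k\le L\psi_k^2$. In general it is enforced by taking $v_k=x_k$ whenever the proposed inertial point gives $\chi_k>\psi_k$.

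**Lemma 5.** *Put $\underline\lambda=\min\{\lambda_0,\mu/(4c)\}$ and $q=2\mu/(1+\mu)<1$. In all three algorithms,*
$$\underline\lambda\le\lambda_k\le\bar\lambda,\qquad\lambda_{k+1}\le\lambda_k+p_k,\qquad\lambda_{k+1}\le q\lambda_k\ \text{ if }k\in\mathcal O. \tag{8}$$
*Moreover, for every $u\in\Xi$,*
$$d^2(x_{k+1},u)\le d^2(v_k,u)-\delta R_k+2c\bar\lambda\,\mathbf 1_{\mathcal O}(k)R_k+2\lambda_k\Gamma(y_k,u). \tag{9}$$

*Proof.* By (Γ3), $D_k\le cR_k$, and $D_k'\le cR_k'$ when these are defined. The lower bound on $\lambda_k$ follows by induction. If $k\in\mathcal O$, then $\lambda_{k+1}\le\mu R_k/(2D_k)\le\mu\lambda_k/(1-\delta)=q\lambda_k$. The rest of (8) is immediate.

Applying (3) to the two subproblems gives
$$2\lambda_k[\Gamma(v_k,x_{k+1})-\Gamma(v_k,y_k)]\ge R_k-d^2(v_k,x_{k+1}),$$
$$2\lambda_k[\Gamma(y_k,u)-\Gamma(y_k,x_{k+1})]\ge d^2(v_k,x_{k+1})+d^2(x_{k+1},u)-d^2(v_k,u).$$
Their sum is
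$$d^2(x_{k+1},u)\le d^2(v_k,u)-R_k+2\lambda_kD_k+2\lambda_k\Gamma(y_k,u), \tag{10}$$
which implies (9). □

The next lemma holds whether or not a step overshoots.

**Lemma 6.** *There is $K\ge1$, depending only on $c,\underline\lambda,\bar\lambda$, such that*
$$R_{k+1}\le K(R_k+\varepsilon_{k+1}),\qquad\text{where }\varepsilon_k:=\psi_k^2+\chi_k.$$

*Proof.* Put $\theta=\min\{1,1/(6c\bar\lambda)\}$. In this proof, $C$ depends only on $c,\underline\lambda,\bar\lambda$.

First let $u$ be the point at $t=\theta$ on a curve from $y_k$ to $x_{k+1}$ with base $y_k$. Then $d(y_k,u)\le\theta b_k$. Convexity and (5) give
$$\lambda_k\Gamma(y_k,u)\le\theta\lambda_k\Gamma(y_k,x_{k+1})\le-\theta b_k(b_k-a_k).$$
By (4), $\lambda_k[\Gamma(v_k,u)-\Gamma(v_k,y_k)]\ge-\theta a_kb_k$. Condition (Γ3) at $(v_k,y_k,u)$ now yields
$$\theta b_k^2\le2\theta a_kb_k+c\bar\lambda(a_k^2+\theta^2b_k^2).$$
By the choice of $\theta$, we obtain $b_k\le Ca_k$ for every $k$.

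Next write $x=x_{k+1}$, $v=v_{k+1}$, $\psi=\psi_{k+1}$, and $e=d(x,y_{k+1})$. Let $u$ now be the point at $t=\theta$ on a curve from $x$ to $y_{k+1}$ with base $x$. Convexity and (5) give
$$\Gamma(v,u)-\Gamma(v,x)\le-\theta e(e-\psi)/\lambda_{k+1}.$$
Condition (Γ3) at $(x,v,u)$ gives
$$\Gamma(v,u)-\Gamma(v,x)\ge\Gamma(x,u)-\chi_{k+1}-c\psi^2-c(\psi+\theta e)^2.$$
Condition (Γ3) at $(y_k,x,u)$, together with (4), gives
$$\Gamma(x,u)\ge-\theta e(a_k+b_k)/\lambda_k-cb_k^2-c\theta^2e^2.$$
Combining the three estimates and using $3c\theta\le1/(2\bar\lambda)$, we find
$$\frac{\theta e^2}{2\bar\lambda}\le\frac{\theta e(\psi+a_k+b_k)}{\underline\lambda}+\chi_{k+1}+c(3\psi^2+b_k^2).$$
Hence $e^2\le C(R_k+\varepsilon_{k+1})$. Since $a_{k+1}\le e+\psi$ and $b_{k+1}\le Ca_{k+1}$, the lemma follows. □

**Lemma 7.** *Assume (Γ6). Suppose that the $m$ indices $N-m+1,\dots,N$ contain no overshoot, and that on these indices the numbers $\lambda_k\rho(y_k)$ differ by a factor of at most $\vartheta$. Then*
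$$R_N\le C_*m^{-\gamma}\sum_{k=N-m+1}^N(R_k+m\psi_k^2), \tag{11}$$
*where $C_*>0$ and $\gamma\in(0,1)$ depend only on $\mu$ and $\vartheta$.*

*Proof.* All constants in this proof depend only on $\mu$ and $\vartheta$. Divide the numbers $\lambda_k\rho(y_k)$ by their maximum to obtain weights $w_k\in[1/\vartheta,1]$. Put
$$A_{kj}=d^2(x_{k+1},y_j)-d^2(v_k,y_j)+\delta R_k.$$
By (9), $A_{kj}\le2\lambda_k\Gamma(y_k,y_j)$. Thus (Γ6) gives
$$w_jA_{kj}+w_kA_{jk}\le0. \tag{12}$$
For $n\le m$, let $S(n)$ and $\Psi(n)$ be the sums of $R_k$ and of $\psi_k^2$, respectively, over $N-n<k\le N$.

*Step 1: a symmetric kernel.* Fix $n\ge1$ with $3n\le m$. Put $\ell=\sqrt n$ and $\Lambda=3/2+4/\delta$. Define $t_{N-3n}=0$, $t_k=t_{k-1}+w_k$, and
$$M_{kj}=\frac{e^{-\Lambda(t_k+t_j)/n}}{\cosh((t_k-t_j)/\ell)},\qquad T_{kj}=\tanh\frac{t_k-t_j}{\ell}.$$
The matrix $M$ is symmetric and $T$ is antisymmetric. As a function of $t_k$, $\log M_{kj}$ has first derivative $-\Lambda/n-T_{kj}/\ell$ and second derivative at least $-1/n$. Taylor's formula, $e^x\ge1+x$, and $w_k\le1$ therefore give
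$$M_{kj}-M_{k-1,j}\le-w_kM_{kj}\Big(\frac{T_{kj}}\ell+\frac{\Lambda-1/2}{n}\Big). \tag{13}$$

*Step 2: summation over pairs.* Fix an integer $I$ with $N-3n<I\le N-2n$. In this step $j$ and $k$ run from $I$ to $N$. Put
$$E_{kj}=d(x_k,y_j),\qquad W_k=\sum_jM_{kj}w_j,\qquad B_I=\sum_jM_{I-1,j}w_jE_{Ij}^2.$$
By (12) and symmetry, $\sum_{k,j}M_{kj}w_jA_{kj}\le0$. Also,
$$d^2(v_k,y_j)\le(1+w_k/n)E_{kj}^2+(1+\vartheta n)\psi_k^2.$$
Insert this bound, sum by parts in $k$, drop the nonpositive terminal term, and use (13). The result is
$$\delta\sum_kW_kR_k\le B_I+(1+\vartheta n)\sum_kW_k\psi_k^2-\sum_{k,j}M_{kj}w_kw_j\Big(\frac{T_{kj}}\ell+\frac4{\delta n}\Big)E_{kj}^2. \tag{14}$$

Let $\alpha_k=d(x_k,y_k)$. Then $|E_{kj}-E_{jk}|\le\alpha_k+\alpha_j$. Since $T$ is antisymmetric and $|T_{kj}|\le1$,
$$\begin{aligned}-\sum_{k,j}M_{kj}w_kw_j\frac{T_{kj}}\ell E_{kj}^2&=-\sum_{k,j}M_{kj}w_kw_j\frac{T_{kj}}{2\ell}(E_{kj}^2-E_{jk}^2)\\&\le\sum_{k,j}M_{kj}w_kw_j\frac{(\alpha_k+\alpha_j)E_{kj}}\ell\\&\le\sum_{k,j}M_{kj}w_kw_j\Big(\frac\delta8(\alpha_k^2+\alpha_j^2)+\frac4{\delta n}E_{kj}^2\Big).\end{aligned}$$
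The terms containing $E_{kj}^2$ now cancel in (14). Because $\alpha_k^2\le2R_k+2\psi_k^2$, we obtain
$$\frac\delta2\sum_kW_kR_k\le B_I+3\vartheta n\sum_kW_k\psi_k^2. \tag{15}$$

*Step 3: averaging over the starting index.* We have $M_{kj}\le2e^{-|k-j|/(\vartheta\ell)}$. For each $k\in[I,N]$, at least $\ell$ indices $j\in[I,N]$ satisfy $|k-j|\le\ell$, and for these $M_{kj}\ge e^{-6\Lambda}/\cosh1$. Hence
$$\ell/C\le W_k\le C\ell.$$
Next, $E_{Ij}\le\sum_{i=I}^j(\psi_i+a_i+b_i)$, so $E_{Ij}^2\le3(j-I+1)\sum_{i=I}^j(R_i+\psi_i^2)$. Summing over $j$ gives
$$B_I\le Cn\sum_{i=I}^Ne^{-(i-I)/(2\vartheta\ell)}(R_i+\psi_i^2).$$
Average this bound over the $n$ admissible values of $I$. The resulting coefficient of $R_i+\psi_i^2$ is at most $C\ell$. For $i>N-n$ it is at most $C\ell e^{-\ell/(2\vartheta)}$. Thus (15) implies, for some $C_1\ge1$,
$$S(n)\le C_1[S(3n)-S(n)]+C_1e^{-\sqrt n/(2\vartheta)}S(n)+C_1n\Psi(3n).$$

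*Step 4: hole filling.* Choose an integer $n_0$ such that $C_1e^{-\sqrt{n_0}/(2\vartheta)}\le1/2$. Put $\theta=2C_1/(2C_1+1)\in[2/3,1)$, and define $\gamma$ by $\theta=3^{-\gamma}$. For $n_0\le n\le m/3$,
$$S(n)\le\theta\,[S(3n)+n\Psi(3n)].$$
If $3^rn_0\le m<3^{r+1}n_0$ with an integer $r\ge0$, then iteration and $3\theta\ge2$ give
$$R_N\le S(n_0)\le\theta^rS(m)+n_0(3\theta)^r\Psi(m)\le(3n_0/m)^\gamma\,[S(m)+m\Psi(m)].$$
The last bound on $R_N$ is trivial when $m<n_0$. This proves (11). □

We distinguish three cases. The number $p_*$ is supplied by the next lemma.

- **(A)** Any of the three algorithms is used, and $\sum p_k<\infty$.
- **(B)** Algorithm 1 is used, (Γ6) and (7) hold, and $\limsup p_k\le p_*$. In particular, every sequence $p_k\to0$ is allowed.
- **(C)** Algorithm 2 is used, (7) holds, and $\{p_k\}$ is arbitrary.

**Lemma 8.** *There is $p_*>0$, depending only on $\mu,\lambda_0,\bar\lambda,c,\kappa$, with the following property. In each of the cases (A)–(C), there is $C<\infty$ such that*
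$$\sum_{k\in\mathcal O,\ k\le N}R_k\le\frac\delta{4c\bar\lambda}\sum_{k\le N}R_k+C,\qquad\forall N. \tag{16}$$
*In case (A), the set $\mathcal O$ is finite.*

*Proof.* Summing (8) over a finite interval $J$ of indices gives
$$(1-q)\underline\lambda\,|\mathcal O\cap J|\le\bar\lambda+\sum_{k\in J}p_k. \tag{17}$$
This settles case (A). In the other cases, $\sum\varepsilon_k<\infty$.

*Case (B).* We use Lemma 7 with $\vartheta=\kappa\bar\lambda/\underline\lambda$. We claim that for every integer $B\ge0$ and every $\eta>0$ there are an integer $L\ge1$ and a constant $C$ such that
$$R_k\le\eta\sum_{j=k-L}^{k-1}R_j+C\sum_{j=k-L}^k\varepsilon_j \tag{18}$$
whenever $k\ge L$ and $\{k-L,\dots,k-1\}$ contains at most $B$ overshoots. Here $L$ and $C$ depend only on $B$, $\eta$, and the parameters listed in the lemma.

Choose $n$ with $KC_*n^{-\gamma}\le\eta$. If $\{k-n,\dots,k-1\}$ contains no overshoot, Lemmas 6 and 7 give (18) for any $L$ with $n\le L\le k$. This proves the claim for $B=0$.

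For $B\ge1$, let $L'$ correspond to $B-1$ and $\eta K^{-n}$, and put $L=n+L'$. It remains to treat the case in which some $k'\in\{k-n,\dots,k-1\}$ is an overshoot. By Lemma 6,
$$R_k\le K^n\Big(R_{k'}+\sum_{j=k'+1}^k\varepsilon_j\Big).$$
The interval $\{k'-L',\dots,k'-1\}$ contains at most $B-1$ overshoots. The induction hypothesis at $k'$ therefore gives (18).

Now take
$$B=\Big\lceil\frac{2\bar\lambda}{(1-q)\underline\lambda}\Big\rceil,\qquad\eta=\frac\delta{4c\bar\lambda B},$$
and put $p_*=\bar\lambda/(2L)$ for the corresponding $L$. By (17), every sufficiently late interval of $L$ indices contains at most $B$ overshoots. Sum (18) over the sufficiently late overshoots $k\le N$. Each $R_j$ occurs on the right at most $B$ times, and each $\varepsilon_j$ at most $L+1$ times. This proves (16).

*Case (C).* We may assume that $\mathcal O$ is infinite, so that $n_k\to\infty$. Suppose that $k\in\mathcal O$ and a reset was made at iteration $k-1$. Then
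$$\lambda_{k+1}\le q\lambda_k=q\min_{j\le k}\lambda_j.$$
Since all step sizes are at least $\underline\lambda$, this happens only finitely often. Every sufficiently late overshoot therefore satisfies $n_{k-1}R_{k-1}\le\sigma_{k-1}$, and Lemma 6 gives
$$R_k\le\frac K{n_{k-1}}\sigma_{k-1}+K\varepsilon_k.$$
The sums $\sigma_{k-1}$, $k\in\mathcal O$, involve disjoint sets of indices. Since $K/n_{k-1}\to0$, (16) follows. □

**Theorem 9.** *Assume (Γ1), (Γ2), (Γ3), (Γ5), and at least one of (Γ4) and (Γ6). In each of the cases (A), (B), and (C), we have $\sum R_k<\infty$, and the sequences $\{x_k\}$, $\{v_k\}$, $\{y_k\}$ converge weakly to the same solution of (1).*

*Proof.* Let $s\in\mathrm{sol}(\Gamma,\Xi)$. By (Γ2), $\Gamma(y_k,s)\le0$. Sum (9) with $u=s$, using $d(v_k,s)\le d(x_k,s)+\psi_k$ and (16). This gives
$$d^2(x_{N+1},s)+\frac\delta2\sum_{k\le N}R_k\le C+2\sum_{k\le N}\psi_kd(x_k,s).$$
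Thus $H_N=\max_{k\le N+1}d(x_k,s)$ satisfies $H_N^2\le C+2H_N\sum\psi_k$. Hence $\{x_k\}$ is bounded and $\sum R_k<\infty$. By (9) and Lemma 3, $\lim d(x_k,s)$ exists. It equals $\lim d(y_k,s)$, because $d(x_k,y_k)\to0$.

Since $d(v_k,x_{k+1})\to0$, (9) also gives
$$\liminf_{k\to\infty}\Gamma(y_k,u)\ge0,\qquad\forall u\in\Xi. \tag{19}$$
Let $\hat y\in\Xi$ be a weak cluster point of $\{y_k\}$. Under (Γ4), (19) shows that $\hat y$ solves (1).

Under (Γ6), (19) gives $\limsup\Gamma(u,y_k)\le0$. By weak lower semicontinuity, $\Gamma(u,\hat y)\le0$ for every $u\in\Xi$. Condition (Γ3) at $(u,\hat y,u)$ then yields
$$\Gamma(\hat y,u)\ge-2c\,d^2(\hat y,u),\qquad\forall u\in\Xi.$$
Apply this to $u_t$ on a curve from $\hat y$ to $u$ with base $\hat y$. We get
$$t\,\Gamma(\hat y,u)\ge\Gamma(\hat y,u_t)\ge-2ct^2d^2(\hat y,u).$$
Dividing by $t$ and letting $t\downarrow0$ shows again that $\hat y$ solves (1).

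By Lemma 2, $\{y_k\}$ converges weakly to a solution. The other two sequences have the same limit. □

Case (A) contains the theorem of [1], and its proof is the usual one. For related results in Hadamard spaces and manifolds, see [20, 21]. The new assertions are chiefly (B) and (C), in which infinitely many overshoots are permitted.

We turn to rates. The first one applies to Algorithms 3 and 4 of [1] without modification.

**Theorem 10.** *Assume (Γ1), (Γ3), (Γ5), and (Γ6). Run Algorithm 1 with $\sum p_k<\infty$ and $\psi_k=O(1/k)$. There is $\gamma>0$, depending only on $\mu$ and $\kappa$, such that $R_k=o(k^{-\gamma})$. Consequently, for each $r>0$,*
$$\sup\{-\Gamma(y_k,u):u\in\Xi,\ d(y_k,u)\le r\}=o(k^{-\gamma/2}).$$

*Proof.* The set $\mathcal O$ is finite by Lemma 8. By (8) and Lemma 3, $\lambda_k$ has a positive limit. For large $N$, Lemma 7 therefore applies with $m=\lfloor N/2\rfloor$ and $\vartheta=2\kappa$. On this range of indices, $m\psi_k^2\le C\psi_k$. The sum in (11) thus tends to zero by Theorem 9, which proves the first assertion.

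For $k\notin\mathcal O$ and $d(y_k,u)\le r$, (9) gives
$$-2\lambda_k\Gamma(y_k,u)\le(a_k+b_k)(2r+a_k+b_k).$$
This proves the second assertion. □

The condition $\psi_k=O(1/k)$ holds for every nonincreasing summable sequence. The exponent produced by our proof is small, and we do not claim that it is optimal.

Without inertia, a better estimate is available for the regularized gap function [22],
$$G_k=\max_{u\in\Xi}\Big\{-\Gamma(x_k,u)-\frac{d^2(x_k,u)}{2\lambda_k}\Big\}=-\Gamma(x_k,y_k)-\frac{a_k^2}{2\lambda_k}.$$
Taking $u=x_k\in\Xi$ in (3) shows that $G_k\ge a_k^2/(2\lambda_k)$.

**Lemma 11.** *Let $\Gamma$ be monotone on $\Xi$, let $x_0\in\Xi$, and let $v_k=x_k$ for all $k$. Then*
$$\Big(1-\frac{p_k}{\underline\lambda}\Big)G_{k+1}\le G_k-\frac{R_k'-4\lambda_kD_k'}{2\lambda_k}, \tag{20}$$
$$G_{k+1}\le\frac{(a_k+b_k)a_{k+1}}{\lambda_k}+c(b_k^2+a_{k+1}^2)-\frac{a_{k+1}^2}{2\lambda_{k+1}}. \tag{21}$$

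*Proof.* Write $\lambda=\lambda_k$, $g=d(x_k,x_{k+1})$, $a=a_{k+1}$, and $e=d(x_{k+1},z_k)$. The two inequalities in (2) give
$$d^2(x_k,z_k)\le\tfrac12(g^2+a^2)-e^2.$$
Applying (3) to the second subproblem with $u=z_k$, we obtain
$$2\lambda[\Gamma(y_k,z_k)-\Gamma(y_k,x_{k+1})]\ge\tfrac12(g^2-a^2)+2e^2.$$
Convexity and the definition of $D_k'$ now give
$$\Gamma(x_{k+1},x_k)+\Gamma(x_{k+1},y_{k+1})\ge2\Gamma(x_{k+1},z_k)\ge\frac{g^2-a^2+4e^2}{2\lambda}-2D_k'.$$
On the other hand, monotonicity and (3) for the first subproblem give
$$\Gamma(x_{k+1},x_k)\le-\Gamma(x_k,x_{k+1})\le G_k+\frac{g^2-b_k^2}{2\lambda}.$$
Combining the last two displays yields
$$-\Gamma(x_{k+1},y_{k+1})-\frac{a^2}{2\lambda}\le G_k-\frac{R_k'}{2\lambda}+2D_k'.$$
The difference between $G_{k+1}$ and the left side is
$$\frac{\lambda_{k+1}-\lambda}{\lambda}\cdot\frac{a^2}{2\lambda_{k+1}}\le\frac{p_k}{\underline\lambda}G_{k+1}.$$
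This proves (20). Inequality (21) follows from (Γ3) at $(y_k,x_{k+1},y_{k+1})$ and (4). □

**Theorem 12.** *Assume (Γ1), (Γ3), and (Γ5), and let $\Gamma$ be monotone on $\Xi$.*

*(i) If $\sum p_k<\infty$, then Algorithm 3 converges weakly to a solution, and*
$$G_k=o(1/k),\qquad d(x_k,y_k)=o(1/\sqrt k).$$

*(ii) If STEPS 1 and 2 are run with $x_0\in\Xi$, $v_k=x_k$, and a constant step $\lambda\le1/(4c)$, then $\{G_k\}$ is nonincreasing, and*
$$G_N\le\frac{9\,d^2(x_0,s)}{2\lambda N},\qquad\forall N\ge1,\ s\in\mathrm{sol}(\Gamma,\Xi).$$

*Proof.* (i) Theorem 9 gives weak convergence and $\sum R_k<\infty$. By (21), $\sum G_k<\infty$.

STEP 4 ensures $4\lambda_{k+2}D_k'\le\mu R_k'$. Since $\lambda_k$ has a positive limit and $\mu<1$, we have $4\lambda_kD_k'\le R_k'$ for large $k$. By (20) and the summability of $p_k$, it follows that $G_N\le2G_k$ whenever $N\ge k$ and $k$ is large. Hence, for large $N$,
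$$NG_N\le4\sum_{k\ge N/2}G_k\longrightarrow0.$$
The second rate follows from $a_k^2\le2\bar\lambda G_k$.

(ii) This is Algorithm 1 with $p_k=0$, $\mu=1/2$, and $\lambda_0=\bar\lambda=\lambda$. Since $4\lambda D_k'\le R_k'$, (20) shows that $G_k$ is nonincreasing. From (10) we get $\sum R_k\le2d^2(x_0,s)$. From (21),
$$\lambda G_{k+1}\le(a_k+b_k)a_{k+1}-\tfrac14a_{k+1}^2+\tfrac14b_k^2\le(a_k+b_k)^2+\tfrac14b_k^2\le\tfrac94R_k.$$
Therefore $NG_N\le\sum_{k=1}^NG_k\le9d^2(x_0,s)/(2\lambda)$. □

Deducing a last-iterate rate from a decreasing residual is the strategy of [9, 10]. Lemma 11 supplies such a quantity for general monotone bifunctions, with no dependence on curvature.

## 4. Applications to Variational Inequalities, Fixed Points, and Equilibria of Measures

In the first two corollaries, $\Pi$ is a Hilbert space.

**Corollary 13.** *Let $F:\Pi\to\Pi$ be Lipschitz continuous. Suppose that $F=\rho B$ on $\Xi$, where $B$ is monotone and the function $\rho$ lies between two positive constants. Suppose also that some $s\in\Xi$ satisfies $\langle F(s),y-s\rangle\ge0$ for all $y\in\Xi$. Let $p_k\to0$, and compute*
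$$v_k=x_k+\zeta_k(x_k-x_{k-1}),\quad y_k=P_\Xi(v_k-\lambda_kF(v_k)),\quad x_{k+1}=P_\Xi(v_k-\lambda_kF(y_k)),$$
*where $\|v_k-x_k\|\le\psi_k$ and $\sum\psi_k<\infty$. Update $\lambda_k$ by (6) with $D_k=\langle F(v_k)-F(y_k),x_{k+1}-y_k\rangle$. Then $\{x_k\}$ converges weakly to a solution of the variational inequality.*

*Proof.* The bifunction $\langle F(x),y-x\rangle$ satisfies (Γ1), (Γ3), (Γ5), (Γ6), and (7). Apply case (B) of Theorem 9. □

**Corollary 14.** *Let $T:\Pi\to\Pi$ be a Lipschitz pseudocontraction that maps $\Xi$ into itself and has a fixed point in $\Xi$. Then the method of Corollary 13, with $F=I-T$, converges weakly to a fixed point of $T$.*

*Proof.* The operator $I-T$ is monotone. Testing the variational inequality with $y=Ts$ shows that its solutions are exactly the fixed points in $\Xi$. □

For the last application, let $\Pi=\mathcal P_2(\mathbb R^n)$, and let $\Xi$ consist of the measures with density at most one. Consider
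$$\Gamma(\nu,\nu')=\int\Big(V(a)+\int h(a,b)\,d\nu(b)\Big)\,d(\nu'-\nu)(a).$$
Problem (1) then describes an equilibrium of a population under a congestion constraint. The kernel $h$ need not be symmetric.

**Corollary 15.** *Let $V\ge0$ be continuous with at most quadratic growth. Let $h$ be of class $C^2$ and bounded together with its first and second derivatives. Suppose that $V+h(\cdot,b)$ is convex for every $b$, and that*
$$\iint h\,d(\nu-\nu')\,d(\nu-\nu')\ge0,\qquad\forall\nu,\nu'\in\Pi.$$
*If (1) has a solution, then Algorithm 1 with $p_k\to0$ converges narrowly to a solution, and Theorem 12 applies.*

*Proof.* The set $\Xi$ is narrowly closed and convex along generalized geodesics [16, Section 9.3]. Each $\Gamma(\nu,\cdot)$ is, up to a constant, the integral of a continuous convex function that is bounded below. Thus (Γ5) holds. The displayed assumption makes $\Gamma$ monotone on $\Pi$. Finally, integration against the product of two optimal couplings gives
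$$\Gamma(\nu_1,\nu_3)-\Gamma(\nu_1,\nu_2)-\Gamma(\nu_2,\nu_3)\le\|\nabla_a\nabla_bh\|_\infty\,d(\nu_1,\nu_2)\,d(\nu_2,\nu_3),$$
which implies (Γ3). □

## 5. Illustrations of Sharpness

In these examples $\Xi=\Pi$ is Euclidean, $v_k=x_k$, and $\Gamma(x,y)=\langle F(x),y-x\rangle$. Then $D_k=b_k^2/\lambda_k$. When $b_k>0$, rule (6) becomes
$$\lambda_{k+1}=\min\Big\{\lambda_k+p_k,\ \bar\lambda,\ \frac{\mu\lambda_k}2\Big(1+\frac{a_k^2}{b_k^2}\Big)\Big\}. \tag{22}$$

**Example 16** (in case (B), (Γ6) cannot be replaced by (Γ2) and (Γ4)). Fix $\mu,\lambda_0,\bar\lambda$ and any $\{p_k\}$ with $\sum p_k=\infty$. We construct a problem in $\mathbb R^2=\mathbb C$ that satisfies (Γ1)–(Γ5) and for which Algorithm 1 generates an unbounded sequence.

Let $F(0)=0$ and $F(x)=-iH(x)x/|x|$, where $H$ is $L$-Lipschitz and $0<H(x)\le L|x|$ for $x\ne0$. Then $F$ is $3L$-Lipschitz, and its only zero is the origin. It is a pointwise positive multiple of a skew linear map, hence pseudomonotone. So (Γ1)–(Γ5) hold. If
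$$H(x_k)=s_k|x_k|/\lambda_k,\qquad H(y_k)=\tau_k|y_k|/\lambda_k, \tag{23}$$
then the iteration reads
$$y_k=(1+is_k)x_k,\qquad x_{k+1}=(1-s_k\tau_k+i\tau_k)x_k,\qquad\frac{b_k^2}{a_k^2}=\Big(\frac{\tau_k}{s_k}-1\Big)^2+\tau_k^2. \tag{24}$$
We first prescribe $s_k,\tau_k$, defining the points and step sizes by (24) and (22) from $x_0=1$. We then construct $H$.

Put $\epsilon=\sqrt\mu/40$, and divide the indices into consecutive blocks. For a block starting at $k_0$, choose $n\ge1$ such that the recursion $\lambda\mapsto\min\{\lambda+p_k,\bar\lambda,2\lambda\}$, started from $\lambda_{k_0}$ at time $k_0$, equals $\bar\lambda$ after $n$ steps. This is possible because $\sum p_k=\infty$. The block is $\{k_0,\dots,k_0+n\}$, and we set
$$s_{k_0+j}=\epsilon2^{j-n}\ \ (0\le j\le n),\qquad\tau_{k_0+j}=(1+\epsilon)s_{k_0+j}\ \ (j<n),\qquad\tau_{k_0+n}=2.$$
In the first $n$ steps, $b_k^2/a_k^2\le2\epsilon^2$, so the last entry of (22) exceeds $2\lambda_k$. Hence the step sizes do not decrease there, and $\lambda_{k_0+n}=\bar\lambda$. The next step size is at least $\mu\bar\lambda/2$. Thus $\lambda_k\ge\min\{\lambda_0,\mu\bar\lambda/2\}$ for all $k$.

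Let $\xi=x_{k_0}$. By (24), all points $x_k,y_k$ of the block lie within $(e^{3\epsilon}-1)|\xi|<|\xi|/10$ of $\xi$. The next block starts at a point of modulus at least $1.8|\xi|$. Therefore $|x_k|\to\infty$, and the points of this block are at distance at least $|\xi|/4$ from those of every other block.

Within the block, the arguments of $x_{k_0},y_{k_0},x_{k_0+1},\dots,y_{k_0+n}$ increase. Indeed,
$$\arg\frac{y_k}{x_k}=\arctan s_k,\qquad\arg\frac{x_{k+1}}{y_k}=\arctan\big(\tau_k(1+s_k^2)-s_k\big)\ge\arctan(\epsilon s_k).$$
Consecutive $s_k$ in a block differ by a factor of two. So each of $x_k,y_k$ is at distance at least $c_0s_k|\xi|$ from every other constructed point, where $c_0>0$ depends only on $\epsilon$.

Let $H_P$ be the value prescribed by (23) at a constructed point $P$. For $P\in\{x_k,y_k\}$ we have $H_P\le C_0s_k|\xi|$, with $C_0$ independent of $k$. Hence there is $L$ such that $H_P\le L|P|$ and $H_P\le L|P-P'|$ for all constructed points $P\ne P'$. Following McShane [23], define
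$$H(x)=\min\Big\{L|x|,\ \inf_P\,(H_P+L|x-P|)\Big\}.$$
This function is $L$-Lipschitz and satisfies (23). It is positive off the origin, because bounded sets contain only finitely many constructed points. Algorithm 1 therefore generates the prescribed unbounded sequence.

**Example 17** (in case (B), $p_*$ must depend on the problem). Let $p_k=p>0$ and $\lambda_0=\bar\lambda$. On $\mathbb R$, let $F=1$ on $[\bar\lambda/2,\infty)$ and $F=-\beta$ on $(-\infty,-\bar\lambda/2]$, with $F$ affine in between and $\beta>0$. This map is monotone and Lipschitz, and it has a zero.

Starting from $x_0=\bar\lambda/2$, we obtain
$$x_1=x_0+\beta\bar\lambda,\qquad\lambda_1=\tfrac12\mu\bar\lambda\big(1+(1+\beta)^{-2}\big).$$
Fix an integer $n\ge\bar\lambda/p$. By the intermediate value theorem, there is $\beta\in(0,n]$ such that
$$\beta\bar\lambda=\sum_{j=1}^n\min\{\lambda_1+(j-1)p,\ \bar\lambda\}.$$
For $1\le j\le n$ we then have $y_j=x_{j+1}=x_j-\lambda_j\ge x_0$ and $D_j=0$. Hence $x_{n+1}=x_0$ and $\lambda_{n+1}=\lambda_0$. The sequence is periodic and does not converge.

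**Example 18** (the order in Theorem 12(ii) is sharp). Let $N\ge2$ and $F(x)=-i\omega x$ on $\mathbb C$, with $\lambda^2\omega^2=1/(2N)$. Condition (Γ3) holds with $c=\omega/2\le1/(4\lambda)$. By (24),
$$|x_N|^2\ge\Big(1-\frac1{2N}\Big)^N|x_0|^2\ge\frac{|x_0|^2}2.$$
Therefore $G_N=\lambda\omega^2|x_N|^2/2\ge|x_0|^2/(8\lambda N)$.

## 6. Conclusion

Whether the step size increments must be summable depends on the class of bifunctions. Consider Algorithm 1 with $p_k=p(k+1)^{-\alpha}$, where $p>0$ and $\alpha\ge0$, under condition (7). By Theorem 9 and Examples 16 and 17, it converges weakly for all initial data and all problems satisfying (Γ1)–(Γ5) exactly when $\alpha>1$. For all monotone problems satisfying (Γ1), (Γ3), and (Γ5), it does so exactly when $\alpha>0$. With the reset rule and condition (7), arbitrary increments are allowed under (Γ1)–(Γ5).

We have not determined whether the bound $\bar\lambda$ can be removed in case (B). Nor do we know whether the unmodified inertial method attains the exponent of Theorem 12.

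## References

[1] C. Khunpanuk, N. Pakkaranang, and B. Panyanak, "Convergence analysis of new construction explicit methods for solving equilibrium programming and fixed point problems," *Journal of Function Spaces*, vol. 2022, Article ID 1934975, 2022.

[2] D. Q. Tran, M. L. Dung, and V. H. Nguyen, "Extragradient algorithms extended to equilibrium problems," *Optimization*, vol. 57, pp. 749–776, 2008.

[3] H. Liu and J. Yang, "Weak convergence of iterative methods for solving quasimonotone variational inequalities," *Computational Optimization and Applications*, vol. 77, pp. 491–508, 2020.

[4] L. Yin, H. Liu, and J. Yang, "Modified golden ratio algorithms for pseudomonotone equilibrium problems and variational inequalities," *Applications of Mathematics*, vol. 67, pp. 273–296, 2022.

[5] P. K. Anh, N. T. Thuong, and N. T. Vinh, "Convergence of subgradient extragradient methods with novel stepsizes for equilibrium problems in Hilbert spaces," Optimization Online, 2024.

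[6] Y. Malitsky, "Golden ratio algorithms for variational inequalities," *Mathematical Programming*, vol. 184, pp. 383–410, 2020.

[7] H. Ou, A. Themelis, and P. Latafat, "An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity," arXiv:2609.15936, 2026.

[8] N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar, "Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems," in *Proceedings of COLT*, 2020.

[9] E. Gorbunov, N. Loizou, and G. Gidel, "Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity," in *Proceedings of AISTATS*, 2022.

[10] Y. Cai, A. Oikonomou, and W. Zheng, "Finite-time last-iterate convergence for learning in multi-player games," in *Advances in Neural Information Processing Systems*, 2022.

[11] L. Shen and F. Kılınç-Karzan, "Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities," arXiv:2604.07662, 2026.

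[12] Z. Hu, G. Wang, X. Wang, A. Wibisono, J. Abernethy, and M. Tao, "Extragradient type methods for Riemannian variational inequality problems," in *Proceedings of AISTATS*, 2024.

[13] S. N. Kružkov, "First order quasilinear equations in several independent variables," *Mathematics of the USSR-Sbornik*, vol. 10, pp. 217–243, 1970.

[14] K.-O. Widman, "Hölder continuity of solutions of elliptic systems," *Manuscripta Mathematica*, vol. 5, pp. 299–308, 1971.

[15] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, 2014.

[16] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, 2nd edition, 2008.

[17] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[18] E. Naldi and G. Savaré, "Weak topology and Opial property in Wasserstein spaces, with applications to gradient flows and proximal point algorithms of geodesically convex functionals," *Rendiconti Lincei, Matematica e Applicazioni*, vol. 32, pp. 725–750, 2021.

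[19] K. Tan and H. Xu, "Approximating fixed points of nonexpansive mappings by the Ishikawa iteration process," *Journal of Mathematical Analysis and Applications*, vol. 178, pp. 301–308, 1993.

[20] H. Khatibzadeh and V. Mohebbi, "Approximating solutions of equilibrium problems in Hadamard spaces," *Miskolc Mathematical Notes*, vol. 20, pp. 281–297, 2019.

[21] J. Fan, B. Tan, and S. Li, "An explicit extragradient algorithm for equilibrium problems on Hadamard manifolds," arXiv:2005.10444, 2020.

[22] G. Mastroeni, "Gap functions for equilibrium problems," *Journal of Global Optimization*, vol. 27, pp. 411–426, 2003.

[23] E. J. McShane, "Extension of range of functions," *Bulletin of the American Mathematical Society*, vol. 40, pp. 837–842, 1934.
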